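# Learning Hidden Markov Models from Unaligned Sequences: Consistency up to Three Sequences, and Failure at Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair hidden Markov models, stochastic edit distances and probabilistic transducers generate several sequences from one hidden chain, without revealing how the sequences are aligned. They are routinely fitted by maximum likelihood, yet there has been no general account of what this procedure recovers from one long observation. We give such an account for two and three sequences, with any number of hidden states and no condition on the signal strength. The estimate converges to the set of models that have the true length ratios and reproduce the true likelihood on every input, up to boundary effects and a polynomial factor. As a concrete consequence, all probabilities of a positively correlated three-way edit model are estimated consistently. The number three is sharp: for four or more sequences, we exhibit an identifiable one-parameter family in which no estimator is consistent.

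## 1 Introduction

Hidden Markov models (HMMs) with several output tapes are a standard description of related sequences. They underlie statistical alignment in computational biology [1, 2] and the learning of string edit distances in language processing [3]. A hidden chain writes letters on each tape at an irregular pace, and only the final contents of the tapes are observed. Both the states and the correspondence between the sequences are therefore latent.

A basic problem is to estimate such a model from one long tuple of sequences. For a single tape, the maximum likelihood estimate (MLE) converges to the set of parameters that generate the true process [4, 5]. The reason is that different processes have different word frequencies, and frequencies can be read from the data. With several tapes this argument breaks down. To count joint patterns one needs an alignment, and to find an alignment one needs the model. This paper determines when that circularity can be overcome.

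### 1.1 Related work and our contributions

The consistency problem was formulated by Arribas-Gil, Gassiat and Matias [6] for the pair HMM with three states. They proved that the normalized log-likelihood has a limit. They showed that this limit separates a parameter from the truth when the length ratios differ or, under a constraint on the marginals, when the letter frequencies differ. They left open whether it detects a change in the dependence between the sequences. Arribas-Gil [7] extended the framework to more sequences, again obtaining separation only under additional assumptions.

For the insertion-deletion model of [2], identifiability from the law of the sequences is studied in [8, 9], and Daskalakis and Roch [10] recover phylogenies from correlations between block counts. Jeong and Pernice [11] recently separated the deletion channel from a pair of independent strings at every deletion rate, using block statistics and a union bound over coarse alignments. All of these results concern particular models.

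We treat arbitrary finite-state models. Our first main result (Theorem 1) concerns two models whose typical outputs can be coupled with $o(n)$ edits. On at most three tapes, such models must assign polynomially comparable likelihoods to all inputs, typical or not, once the boundaries are left free. Our second main result (Theorem 2) is a finite-sample bound that turns this into a guarantee for the MLE. Theorem 3 shows that the conclusion is false on four tapes, and that the failure affects every estimator. To our knowledge, neither the general positive result nor the threshold was known.

The threshold comes from the relative displacement of $r$ tapes, which is a random walk in dimension $r-1$. The analogy between alignments and directed polymers goes back to Hwa and Lässig [12], and planted paths in independent noise are studied in [13, 14]. We borrow three devices from polymer theory. Coarse-graining at the diffusive scale and the use of a quadratic form in dimension two are taken from Lacoin [15]. The second-moment bound in higher dimensions is due to Imbrie and Spencer [16] and Bolthausen [17]. We also use independent blocks [18] and Marton's link between couplings and concentration [19].

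Two difficulties are absent from the polymer setting. First, the competing model is not pure noise, since it has its own hidden alignment, which may agree with the true one on any subset of the tapes. Second, the alignment is correlated with the letters, and on three tapes this correlation contributes at the same order as the signal.

Section 2 sets up the problem. Section 3 states the general results, and Section 4 specializes them to edit models. The proofs appear in Section 5, with two lemmas deferred to the appendices.

## 2 Background and problem set-up

### 2.1 Multi-tape HMM notation and assumptions

Fix a finite alphabet $\mathcal A$. A *source* with $r$ tapes consists of a finite set $\mathcal S$, a primitive stochastic matrix $\theta$ on $\mathcal S$, and a label in $(\mathcal A\cup\{-\})^r$ for each state. A visit to a state appends each non-blank entry of its label to the corresponding tape. Every tape is assumed to be written by some state. Individual transitions may have probability zero, and two sources being compared may have different state spaces.

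Under $\mathbb P_\theta$, the chain $(Z_s)_{s\in\mathbb Z}$ is stationary. Let $\chi^i_s$ indicate that tape $i$ is written at time $s$, and put
$$v_i=\mathbb E\chi^i_0,\qquad N^i_s=\chi^i_1+\dots+\chi^i_s .$$
The letters $(X^i_j)_{j\in\mathbb Z}$ of tape $i$ are numbered so that $X^i_1$ is the first one written after time $0$. We write $P^n_\theta$ for the law of the tuple of words written at times $1,\dots,n$, and $|x|$ for the total length of a tuple $x$.

The constants $c,C>0$ depend only on the sources involved. If $f(Z_1,\dots,Z_n)$ changes by at most one when a single argument is changed, then [19, 20]
$$\mathbb P_\theta\big(|f-\mathbb Ef|\ge t\big)\le 2e^{-ct^2/n}.\tag{1}$$
Here $c$ is uniform over compact sets of primitive matrices.

Deleting tapes from a source gives another source. For a partition $\mathcal P$ of the tapes, the *product source* $\theta^{\mathcal P}$ runs an independent copy of the chain for each class, and keeps from each copy only the tapes of that class.

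### 2.2 Maximum likelihood

A statistical model is a compact set $\Theta$ of primitive matrices on a common labeled state space, in which every state writes exactly one letter. We allow an arbitrary initial law for each $\theta$, and a fixed non-empty set of terminal states. The likelihood $Q_\theta(x)$ is the probability, from that initial law, that the first $|x|$ steps write $x$ and end in a terminal state. Stationary probabilities are bounded below on $\Theta$, so
$$Q_\theta(x)\le C\,P^{|x|}_\theta(x).\tag{2}$$
The data $X^{(n)}$ are the first $n$ letters written under some $\theta^*\in\Theta$, observed at those $n$ for which $Z_n$ is terminal. An MLE $\widehat\theta_n$ maximizes $Q_\theta(X^{(n)})$ over $\Theta$. We only use that its likelihood is at least that of $\theta^*$.

*A simple example:* The usual pair HMM writes a column of one or two letters in each step. To put it in the form above, let the state record the current column and the position within it, and call a state terminal if it ends a column. Then $Q_\theta$ is the quantity computed by the forward algorithm and studied in [6]. The same construction applies to any number of states and tapes.

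### 2.3 Two ways of comparing sources

Let $\mathrm{ed}(x,x')$ be the least number of insertions and deletions, summed over the tapes, that turn $x$ into $x'$. Let $W_n(\theta,\theta')$ be the least expected edit distance over all couplings of $P^n_\theta$ and $P^n_{\theta'}$. A stationary run of length $n+m$ can be coupled with two independent runs, placed end to end, so that they differ in $O(1)$ steps on average. Hence $W_{n+m}\le W_n+W_m+C$, and
$$\bar d(\theta,\theta'):=\lim_{m\to\infty}\frac{W_m(\theta,\theta')}{m}\le\frac{W_n(\theta,\theta')+C}{n}\quad\text{for every }n.\tag{3}$$
This pseudometric is a multi-tape version of Feldman's $\bar f$ distance [21]. It depends only on typical outputs. When it vanishes, no procedure that tolerates $o(n)$ edits can distinguish the two sources.

The second comparison involves all inputs. For a tuple of words $u=(u_1,\dots,u_r)$, let $O^i_s$ indicate that an occurrence of $u_i$ on tape $i$ is completed at time $s$. The *free-boundary likelihood* is
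$$F_\theta(u)=\sup_{s_1,\dots,s_r}\ \mathbb E_\theta\prod_{i:\,u_i\text{ non-empty}}O^i_{s_i}.$$
Unlike $Q_\theta$, it does not require the words to begin and end together. This freedom is needed because delaying one tape by a letter can change $Q_\theta$ completely, while it changes the output by only two edits.

We call two sources *equivalent* if they have the same rates $v_i$ and, for some constant $C$ and all $u$ with $|u|\ge1$,
$$F_\theta(u)\le C|u|^3F_{\theta'}(u)\quad\text{and}\quad F_{\theta'}(u)\le C|u|^3F_\theta(u).\tag{4}$$

## 3 Main results

We first identify quantities that survive the loss of the alignment. We then use them to characterize the sources at distance zero, and finally return to the MLE.

### 3.1 Invariants of pairs and triples

Fix non-empty words on two or three distinct tapes, which we number from one. Let $\mu_i=\mathbb EO^i_0/v_i$ be the frequency of $u_i$ on its tape, and let $\Phi^i_s=O^i_s-\mu_i\chi^i_s$. Define the absolutely convergent sums
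$$\Gamma_{ij}=\sum_s\mathbb E[\Phi^i_0\Phi^j_s],\qquad \beta_{ij}=\frac1{v_i}\sum_s\mathbb E[\chi^i_0\Phi^j_s],\qquad \kappa=\sum_{s,t}\mathbb E[\Phi^1_0\Phi^2_s\Phi^3_t].$$

The third cumulant $\kappa$ depends on the hidden clock and needs a correction. Fix a smooth function $w$ supported in $[-1,1]$, with $\int w=0$ and $\int w^3\ne0$. Write $\tilde g(x)=\int_{-\infty}^xg$. For $b\in\mathbb R^3$, put $w_i(x)=w(x+b_i)$ and
$$A(b)=\int\Big[\kappa\,w_1w_2w_3+\sum_{(i,j,k)}\Gamma_{ij}\beta_{ik}\,w_i'\,w_j\,\tilde w_k\Big]dx,\tag{5}$$
where the sum runs over the six orderings of the tapes. The function $A$ is smooth and depends only on the differences $b_i-b_j$. It vanishes when one of these differences exceeds $2$. Let $\|A\|^2=\iint A(0,b_2,b_3)^2\,db_2\,db_3$.

**Proposition 1.** *If $\bar d(\theta,\theta')=0$, then for every choice of words, the two sources have the same values of $v_i$, $\mu_i$, $\Gamma_{ij}$ for $i\neq j$, and $\|A\|$.*

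### 3.2 Identifiability

**Theorem 1.** *Let $\theta$ and $\theta'$ be sources with $r$ tapes.*

*(a) If $\bar d(\theta,\theta')=0$, then their rates agree, and (4) holds for all tuples with at most three non-empty words.*

*(b) If they are equivalent, then $\bar d(\theta,\theta')=0$.*

*In particular, for $r\le3$, two sources are at distance zero if and only if they are equivalent.*

Part (a) is the substantive direction. It requires no correlation between the tapes. For instance, it covers three sequences that are pairwise independent and have an arbitrarily weak joint dependence.

### 3.3 Sample-based results

**Theorem 2.** *Consider a model as in Section 2.2, with any number of tapes. There are constants $c,C$, depending only on $\Theta$, with the following properties.*

*(a) For every $\theta\in\Theta$, almost surely,*
$$\limsup_n\frac1n\log\frac{Q_\theta(X^{(n)})}{Q_{\theta^*}(X^{(n)})}\le-c\,\bar d(\theta,\theta^*)^2 .$$

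*(b) For $n\ge2$ and $\delta\in(0,1)$, the probability that $Z_n$ is terminal and*
$$\bar d(\widehat\theta_n,\theta^*)>C\sqrt{\frac{\log(n/\delta)}{n}}$$
*is at most $\delta$.*

*(c) Almost surely, every limit point of $\widehat\theta_n$ is at distance zero from $\theta^*$. Thus for $r\le3$, the MLE converges to the equivalence class of $\theta^*$.*

For $r>3$, the MLE still recovers the equivalence class of every triple of tapes.

As an illustration, take the pair HMM of [6] in which matched letters have law $h$, with marginals $f,g$ equal to the laws of the unmatched letters. For one-letter words $a$ and $b$, the invariant $\Gamma_{12}$ is the rate of matches times $h(a,b)-f(a)g(b)$. Changing $h$ alone therefore gives a strictly positive divergence, which is the case singled out as open in [6].

## 4 Concrete results for memoryless edit models

In a memoryless edit model, the columns are drawn independently from a law $p$ on the elements of $(\mathcal A\cup\{-\})^r$ that are not entirely blank. For $r=2$, this is the stochastic edit distance of [3].

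### 4.1 Recovery of the edit probabilities

**Corollary 1.** *Let $r\in\{2,3\}$, and let $p$ range over a compact set of strictly positive laws. Suppose that under the true law $p^*$, some choice of one-letter words has $\Gamma_{ij}>0$ for all $i\ne j$. Then the MLE converges to $p^*$ almost surely.*

The hypothesis asks only that the counts of some letters be positively correlated across the sequences. The correlations may be arbitrarily small.

### 4.2 Sharpness in the number of sequences

The *parity model* has alphabet $\{-1,+1\}$ and parameter $\alpha\in[0,1/2]$. With probability $1/2$, a column is a single uniform letter on a uniformly chosen tape. Otherwise it is a full column $(x_1,\dots,x_r)$ with law $2^{-r}(1+\alpha x_1\cdots x_r)$.

The process starts at a column boundary, and a sample of size $n$ is conditioned to end at one. The parameter is identifiable in the usual sense, since the product of the first letters of the tapes has mean $\alpha/2$.

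**Theorem 3.** *(a) For $r\in\{2,3\}$, the MLE of $\alpha$ is strongly consistent.*

*(b) For each $r\ge4$, there is $\alpha_0>0$ such that the following holds for all $\alpha\in(0,\alpha_0]$. Any estimator that tends to $0$ in probability when the parameter is $0$ also tends to $0$ in probability when the parameter is $\alpha$. Moreover, these two sources are at distance zero but are not equivalent.*

## 5 Proofs

### 5.1 Proof of Proposition 1

For an integer $\ell$, write $L=\ell^2$. For an offset $e\in\mathbb Z^r$, define the tuple of windows
$$\mathbf X_\ell(e)=\big(X^i_{e_i+1},\dots,X^i_{e_i+\lfloor v_iL\rfloor}\big)_{i\le r}.$$
Call $e$ *small* if $\|e\|_\infty\le2\ell$. The first lemma reduces the problem to windows whose alignment is known to this accuracy.

**Lemma 1.** *Suppose that $\bar d(\theta,\theta')=0$. Then there is $\epsilon>0$ such that, for infinitely many $\ell$, no set $E$ satisfies*
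$$\mathbb P_\theta(\mathbf X_\ell(e)\notin E)\le\epsilon\quad\text{and}\quad\mathbb P_{\theta'^{\mathcal P}}(\mathbf X_\ell(e)\in E)\le\epsilon\tag{6}$$
*for all small $e$ and all partitions $\mathcal P$.*

The second lemma estimates the invariants from such windows.

**Lemma 2.** *Consider finitely many sources with two (respectively, three) tapes and common values of $v_i$ and $\mu_i$. For every $\epsilon>0$ and all large $\ell$, there is a function $T$ with the following property. Under each source and for each small $e$, the value $T(\mathbf X_\ell(e))$ is within $\epsilon$ of $\Gamma_{12}$ (respectively, $\|A\|^2$) with probability at least $1-\epsilon$.*

These lemmas are proved in Appendices A and B.

Lengths and word counts are Lipschitz in the edit distance, so $v_i$ and $\mu_i$ agree. Now keep only the two or three tapes under consideration, which preserves $\bar d=0$. Let $\Psi$ denote $\Gamma_{12}$ or $\|A\|^2$ accordingly.

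The quantity $\Psi$ vanishes for a product source with more than one class. Indeed, some tape is then alone in its class, which forces $\Gamma_{12}=0$ in the first case and $\kappa=0$ in the second. Moreover, $\Gamma_{ij}\beta_{ik}\ne0$ requires all three tapes to lie in one class.

If $\Psi(\theta)\notin\{\Psi(\theta'),0\}$, then Lemma 2 provides sets satisfying (6) for every $\epsilon$ and all large $\ell$. This contradicts Lemma 1, so $\Psi(\theta)\in\{\Psi(\theta'),0\}$. By symmetry $\Psi(\theta')\in\{\Psi(\theta),0\}$, and the two values are equal. ∎

### 5.2 Proof of Theorem 1

We begin with a truncation estimate. For $t\ge C|u|$, every tape receives $|u|$ letters within $t/2$ steps, except with probability $Ce^{-ct}$. Combined with geometric mixing, this gives the following fact.

**(M)** Consider a product of at most $r$ variables of the form $O^i_s$ or $\chi^i_s$. If their times are split into two groups by a gap $t\ge C|u|$, then the expectation factorizes over the groups, up to an error $Ce^{-ct}$.

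Letting the gap grow shows that $F$ is supermultiplicative over disjoint sets of tapes. Shortening the long gaps shows that for each $K$, there is $C_K$ with
$$F(u)\le\max_{s\in[0,C_K|u|]^r}\mathbb E\prod_iO^i_{s_i}+e^{-K|u|}.\tag{7}$$

#### 5.2.1 Proof of part (a)

Write $n=|u|$. For a single word, $F(u_i)=v_i\mu_i$ is the same under both sources. If some $\mu_i$ is zero, then both likelihoods vanish. Otherwise $\mu_i\ge e^{-Cn}$, since removing loops shows that $u_i$ can be written in at most $|\mathcal S|n$ steps.

By (M), we can therefore choose $\tau=Cn$ so that the configurations of times with diameter above $\tau$ contribute at most $\prod_i\mu_i$ to each of the sums defining $\Gamma_{ij}$, $\beta_{ij}$ and $\kappa$. We can also ensure that the error in (M) is at most $\prod_i\mu_i$ for these configurations.

*Two words.* Expanding $\Phi^i=O^i-\mu_i\chi^i$ gives
$$\Gamma_{ij}=\sum_{|s|\le\tau}\mathbb E[O^i_0O^j_s]+O(n\mu_i\mu_j).$$
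The summands are non-negative, and $\mathbb E[O^i_0O^j_s]\le2\mu_i\mu_j$ for $|s|>\tau$. Supermultiplicativity gives $\mu_i\mu_j\le CF(u_i,u_j)$. Hence
$$F(u_i,u_j)\le|\Gamma_{ij}|+Cn\mu_i\mu_j,\qquad|\Gamma_{ij}|\le CnF(u_i,u_j).\tag{8}$$
Since $\Gamma_{ij}$ is invariant, we conclude that
$$F_\theta(u_i,u_j)\le CnF_{\theta'}(u_i,u_j).\tag{9}$$

*Three words.* Let $H=\sum_{(i,j,k)}\mu_kF(u_i,u_j)$, so that $c\mu_1\mu_2\mu_3\le H\le CF(u)$. The same expansion gives
$$\kappa=\sum_{|s|,|t|\le\tau}\mathbb E[O^1_0O^2_sO^3_t]+O(n^2H).$$
Outside this range of $(s,t)$, fact (M) bounds the expectation by $CH$. Therefore
$$F(u)\le|\kappa|+Cn^2H,\qquad|\kappa|\le Cn^2F(u).$$

Since $\mathbb E|\Phi^k_s|\le2\mu_k$, we have $|\beta_{ik}|\le Cn\mu_k$. Together with (8), this gives $|\Gamma_{ij}\beta_{ik}|\le Cn^2H$. The function multiplying $\kappa$ in (5) is fixed and non-zero, so
$$F(u)\le C\|A\|+Cn^2H,\qquad\|A\|\le Cn^2F(u).$$
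Apply the first bound to $\theta$ and the second to $\theta'$. The value of $\|A\|$ is the same for both, and $H_\theta\le CnH_{\theta'}\le CnF_{\theta'}(u)$ by (9). Thus $F_\theta(u)\le Cn^3F_{\theta'}(u)$. The reverse bound follows by symmetry. ∎

#### 5.2.2 Proof of part (b)

We first show that $\bar d(\theta,\theta'^{\mathcal P})=0$ for some partition $\mathcal P$. For $s\in[0,Cn]^r$, let $\Lambda_s$ be the law of the tuple whose $i$-th word is written by $\theta'$ on tape $i$ during $(s_i-n,s_i]$. We claim that along a subsequence, some $\Lambda_s$ can be coupled with $P^n_\theta$ at expected edit distance $o(n)$.

Suppose not. By Kantorovich duality, there is a small $\epsilon>0$ such that for all large $n$ and every $s$, some 1-Lipschitz function $f_s$ has mean zero under $\Lambda_s$ and mean at least $\epsilon n$ under $P^n_\theta$. Let $E$ be the set of tuples $x$ with
$$\big||x_i|-v_in\big|\le\frac{\epsilon n}{8r}\ \text{ for all }i,\qquad f_s(x)\ge\frac{\epsilon n}2\ \text{ for all }s .$$
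By (1), $P^n_\theta(E)\to1$. Summing over completion times gives $P^n_\theta(x)\le n^rF_\theta(x)$, so $\sum_{x\in E}F_\theta(x)\ge n^{-r}/2$.

Now suppose that $\theta'$ completes some $x\in E$ at the times $s$. Then the tuple defining $\Lambda_s$ either violates the length bounds above, or lies within $\epsilon n/4$ edits of $x$ and has $f_s\ge\epsilon n/4$. Both events have probability at most $Ce^{-cn}$. Distinct tuples with the same lengths cannot be completed at the same times, and there are polynomially many choices of lengths and of $s$. Using (7) with $K$ large, we find that $\sum_{x\in E}F_{\theta'}(x)$ is exponentially small. This contradicts (4) and proves the claim.

Pass to a further subsequence on which every $(s_i-s_j)/n$ converges. Let $\mathcal P$ put $i$ and $j$ in one class when the limit is zero. Choose $\delta\in(0,1)$ below half of every non-zero absolute limit, and cut each word down to the part written in its first $\lfloor\delta n\rfloor$ steps.

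Corresponding prefixes have lengths that differ by $o(n)$ on average, so they remain at expected distance $o(n)$. Within a class, the starting times can be made equal at a cost of $o(n)$ edits. Different classes occupy distant time intervals, and are independent up to a vanishing error in total variation. Since the limit in (3) exists, $\bar d(\theta,\theta'^{\mathcal P})=0$.

Write $\approx$ for distance zero. By symmetry, we also have $\theta'\approx\theta^{\mathcal P'}$ for some $\mathcal P'$. The relation $\approx$ is preserved when the same partition is applied to both sides, because a coupling can be used independently in each class. Let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal P'$. Then $\theta\approx(\theta^{\mathcal P'})^{\mathcal P}\approx\theta^{\mathcal R}$, and hence
$$\theta'\approx\theta^{\mathcal P'}\approx(\theta^{\mathcal R})^{\mathcal P'}\approx\theta^{\mathcal R}\approx\theta .\qquad∎$$

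### 5.3 Proof of Theorem 2

Suppose that $\bar d(\theta,\theta^*)\ge\epsilon\ge C/n$. By (3), $W_n(\theta,\theta^*)\ge n\epsilon/2$. Thresholding the Lipschitz function given by Kantorovich duality, and using (1), we obtain a set $E_\theta$ with
$$P^n_{\theta^*}(E_\theta^c)+P^n_\theta(E_\theta)\le4e^{-cn\epsilon^2}.\tag{10}$$
By (2) and the Cauchy–Schwarz inequality, $\sum_{|x|=n}\sqrt{Q_\theta(x)Q_{\theta^*}(x)}\le Ce^{-cn\epsilon^2/2}$. Markov's inequality and the Borel–Cantelli lemma give part (a).

For part (b), let $\Theta_\epsilon=\{\theta\in\Theta:\bar d(\theta,\theta^*)\ge\epsilon\}$. The product of the transition probabilities along a path depends only on its table of transition counts. There are $J\le(n+1)^{|\mathcal S|^2}$ such tables. For each of them, choose $\theta_j\in\Theta_\epsilon$ that maximizes this product up to a factor of two. Then
$$\sup_{\theta\in\Theta_\epsilon}Q_\theta(x)\le C\sum_{j\le J}P^n_{\theta_j}(x).$$
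If $\widehat\theta_n\in\Theta_\epsilon$ on the data $x$, the right side also bounds $Q_{\theta^*}(x)$. Split according to whether $x\in\bigcap_jE_{\theta_j}$. By (10), the probability that $Z_n$ is terminal and $\widehat\theta_n\in\Theta_\epsilon$ is at most $CJe^{-cn\epsilon^2}$. This proves part (b).

Taking $\delta=n^{-2}$ shows that $\bar d(\widehat\theta_n,\theta^*)\to0$ almost surely. If $\theta_k\to\theta$ in $\Theta$, then $W_m(\theta_k,\theta)\to0$ for each fixed $m$, and so $\bar d(\theta_k,\theta)\to0$ by (3). Part (c) now follows from compactness and Theorem 1. ∎

### 5.4 Proof of Corollary 1

By Theorem 2, it suffices to show that a law $p$ equivalent to $p^*$ equals $p^*$.

Give letter $a$ on tape $i$ a weight $\omega_{i,a}>0$, and let $\omega^u$ be the product of the weights in $u$. For a non-empty set $B$ of tapes, let $\omega_B$ be obtained by resetting the weights outside $B$ to one. Multiply each transition probability by the $\omega_B$-weight of the letter written, and let $\rho_B(\omega)$ be the spectral radius of the resulting matrix.

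If some $\rho_B(\omega)>1$, then $\sum_uF(u)\omega^u=\infty$. Indeed, the expected $\omega_B$-weight of $n$ steps is at least $c\rho_B^n$, and at most $n^r\sum_uF(u)\omega^u$.

If every $\rho_B(\omega)<1$, then $\sum_u|u|^3F(u)\omega^u<\infty$. To see this, apply (7) with $K$ large, and fix the time intervals occupied by the words. If their union has $k$ elements, then $|u|\le k$. The corresponding total weight is bounded by a product of at most $2r$ matrix powers, and hence by $C(\max_B\rho_B)^k$. The number of choices of intervals is polynomial in $k$.

By (4) and the strict monotonicity of each $\rho_B$ under scaling of $\omega$, the open set $\mathcal D=\{\omega:\max_B\rho_B(\omega)<1\}$ is the same for $p$ and $p^*$. Define the polynomial $p(\omega)=\sum_cp(c)\omega^c$, where $c$ ranges over columns. By the renewal equation, $\rho_B(\omega)-1$ and $p(\omega_B)-1$ have the same sign.

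Now take $\omega_{i,a}=\exp\{t(\mathbf 1[a=u_i]-\mu_i)-t^2m_i\}$, where $v_im_i=\frac12\sum_j\Gamma_{ij}-\delta$. Under $p^*$, the second-order expansion of the spectral radius is
$$\log\rho_B=t^2\Big(\delta|B|-\frac12\sum_{i\in B,\,j\notin B}\Gamma_{ij}\Big)+O(t^3).$$
For small $\delta>0$ and then small $t$, this is positive when $B$ contains all tapes and negative otherwise. Scaling $\omega$ down, we see that the boundary of $\mathcal D$ contains an open piece of the smooth hypersurface $\{p^*=1\}$. The polynomial $\prod_B(1-p(\omega_B))$ vanishes on this piece.

The polynomial $1-p^*$ is irreducible. It has degree one in the variables of each tape, so a factorization would have the form $(1-f)(1-g)$, with $f$ and $g$ involving disjoint sets of tapes and vanishing at zero. Both $f$ and $g$ would have positive coefficients, and the mixed terms would then have the wrong sign.

Hence $1-p^*$ divides some $1-p(\omega_B)$. Comparing degrees and constant terms shows that $B$ contains all tapes and that $p=p^*$. ∎

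### 5.5 Proof of Theorem 3

For part (a), take every word to be the single letter $+1$. When $r=2$, the invariant $\Gamma_{12}$ is a fixed positive multiple of $\alpha$. When $r=3$, we have $\Gamma_{ij}=0$ for $i\ne j$, and both $\kappa$ and $\|A\|$ are fixed positive multiples of $\alpha$. Proposition 1 and Theorem 2 give the claim.

For part (b), put $a=(r-1)/2>1$. Let $\gamma$ denote the sequence of column shapes, whose law does not depend on $\alpha$. Let $h(z)$ be the probability that the vector of tape lengths equals $z$ at some column boundary.

Except with probability $Ce^{-ct}$, the first $t$ letters include at least $ct$ single columns. Given their number, these columns are assigned to the tapes multinomially, so
$$h(z)\le C(1+|z|)^{-a},\qquad |z|=z_1+\dots+z_r.$$
Consequently $q(t):=\sum_{|z|=t}h(z)^2\le C(1+t)^{-a}$. Since $a>1$, the convolution of $(1+t)^{-a}$ with itself is at most $C(1+t)^{-a}$. By induction, $q^{*k}(t)\le C^k(1+t)^{-a}$.

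For a tuple $x$ with lengths $z$ and $|z|=n$, we have
$$Q_\alpha(x)=2^{-n}\sum_{\gamma\text{ ending at }z}\mathbb P(\gamma)\prod_{\text{full columns }c\text{ of }\gamma}(1+\alpha x_c),$$
where $x_c$ is the product of the letters in column $c$. Square this expression and average over uniform letters. A set of full columns of $\gamma$ and a set of full columns of $\gamma'$ contribute only if they cover the same positions on every tape. Alignments are monotone, so the two sets must then be equal. Writing $J$ for the number of shared full columns, we obtain
$$\sum_{|z|=n}h(z)\sum_{x\text{ of lengths }z}\frac{Q_\alpha(x)^2}{Q_0(x)}=\sum_{|z|=n}\ \sum_{\gamma,\gamma'\text{ ending at }z}\mathbb P(\gamma)\mathbb P(\gamma')(1+\alpha^2)^J .$$

Expand $(1+\alpha^2)^J$ over subsets of the shared columns. Both paths regenerate at the end of a shared column, so the right side is at most
$$\sum_{k\ge0}\alpha^{2k}q^{*(k+1)}(n)\le Cn^{-a}$$
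for all $\alpha$ below some $\alpha_0>0$.

By Chebyshev's inequality, the endpoints with $h(z)<\delta n^{-a}$ have total mass at most $CK^{-2}+C\delta K^{r-1}$, for every $K\ge1$. Applying the Cauchy–Schwarz inequality on the remaining endpoints gives, for any set $E$ of tuples of size $n$,
$$Q_\alpha(E)\le CK^{-2}+C\delta K^{r-1}+\sqrt{CQ_0(E)/\delta}.$$
Thus $Q_0(E_n)\to0$ implies $Q_\alpha(E_n)\to0$. The probability that time $n$ ends a column is at least $2^{-r}$, so the statement about estimators follows. It also follows that the distance is zero, since otherwise (10) would separate the two laws.

Finally, $F_0(u)\le2^{-|u|}$ for every $u$. Some endpoint with $|z|=n$ is reached, using at least $cn$ full columns, with probability at least $cn^{-r}$. The all-plus tuple with these lengths has $F_\alpha(u)\ge cn^{-2r}2^{-n}(1+\alpha)^{cn}$. Hence (4) fails. ∎

## 6 Discussion

For at most three sequences, we have shown that maximum likelihood recovers a finite-state model up to boundary effects and polynomial factors in the likelihood. For four or more, a weak joint dependence can change the likelihood exponentially on some inputs and still be impossible to estimate from one long observation.

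Our rate is stated in the distance $\bar d$, and we have not converted it into a rate for the parameters. The guarantees concern the global maximizer of the likelihood, and do not show that EM finds it. It also remains open to describe exactly which sources with four or more tapes are at distance zero.

## Appendix A: Proof of Lemma 1

Suppose that sets satisfying (6) exist for all large $\ell$. We derive a contradiction when $\epsilon$ is small. The constants below do not depend on $\epsilon$ or $\ell$, and primes refer to $\theta'$. The two sources have the same rates $v_i$, since lengths are Lipschitz in the edit distance.

**Choosing a scale.** Couple the two stationary chains so that their outputs at times $1,\dots,n$ have expected edit distance $o(n)$. On each tape, match the letters of a longest common subsequence. Consider the last matched letter that $\theta$ has written on tape $i$ by time $t$. Let $s^i(t)$ be the time at which $\theta'$ writes its partner, or zero if there is no such letter.

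Fix $100r^2$ large scales with $\ell_{k+1}>7\ell_k^2$. Each difference $|s^i(t)-s^j(t)|$ lies in at most one of the ranges $(\ell_k,7\ell_k^2]$. By averaging, we can choose one of these scales $\ell$ and a progression
$$t_b=t_0+3Lb,\qquad 0\le t_0<3L,\qquad0\le b\le M:=\lfloor n/3L\rfloor-1,$$
with the following property: the expected fraction of indices $b$ at which some difference lies in $(\ell,7L]$ is at most $1/100$. We let $n\to\infty$ along a subsequence on which $\ell$ is constant. Write $s^i_b=s^i(t_b)$ and $\Delta^i_b=s^i_{b+1}-s^i_b$.

**Counting coarse alignments.** Let $f^i_b$ be the number of unmatched letters that $\theta$ writes on tape $i$ during $(t_b,t_{b+1}]$, plus $|N^i_{t_{b+1}}-N^i_{t_b}-3v_iL|$. Then $\mathbb E\sum_bf^i_b\le CM\ell$ for large $n$. Moreover, $\theta'$ writes at least $3v_iL-f^i_b$ letters on tape $i$ during $(s^i_b,s^i_{b+1}]$.

If $f^i_b\ge v_iL$, then $(3L-\Delta^i_b)_+\le3f^i_b/v_i$. Otherwise $\Delta^i_b\ge2v_iL$, and
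$$v_i(3L-\Delta^i_b)_+\le f^i_b+\operatorname*{osc}_{3Lp\le s\le3L(p+2)}\big(N'^i_s-v_is\big),\qquad p=\lfloor s^i_b/3L\rfloor .$$
In the second case, each value of $p$ occurs $O(1)$ times. For each fixed $p$, the oscillation has mean $O(\ell)$. Since $\sum_b\Delta^i_b\le n$, it follows that
$$\mathbb E\sum_{i,b}|\Delta^i_b-3L|\le CM\ell .\tag{11}$$

Round $s^i_b$ down to a multiple $\hat s^i_b$ of $\ell$. There are at most $e^{C'M}$ integer arrays with $rM$ entries and absolute sum at most $CM$. By (11), with probability at least $0.9$, the array $\hat s$ belongs to a fixed family $\mathcal K$ of non-decreasing arrays with
$$|\mathcal K|\le(n+1)^re^{CM}.\tag{12}$$

**Most blocks pass the test.** Call $b$ *admissible* for an array if all increments $\hat s^i_{b+1}-\hat s^i_b$ lie in $[2L,4L]$, and each $|\hat s^i_b-\hat s^j_b|$ is either at most $\ell$ or greater than $6L$.

Let $\zeta^i_b$ be uniform on $\{0,\dots,\ell-1\}$, independently of each other and of the chains. On tape $i$ of $\theta'$, skip $\zeta^i_b$ letters after time $\hat s^i_b$ and read the next $\lfloor v_iL\rfloor$ letters. Let $A_b$ be the event that each of these windows is complete by time $\hat s^i_b+5L$, and that together they form a tuple in $E$.

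Call $b$ *clean* if two conditions hold on every tape. First, $f^i_b<v_iL$. Second, all letters within distance $2L$ of the positions $N^i_{t_b}$ and $N'^i_{s^i_b}$ belong to the respective outputs and are matched. A block satisfying the first condition advances by at least $2v_iL$ positions in both outputs. Each unmatched letter, and each end of a word, therefore spoils only $O(1)$ such blocks. The expected fraction of blocks that are not clean is thus $O(1/\ell)+o(1)$.

For a clean admissible block, the windows are complete by the times $s^i_{b+1}\le\hat s^i_b+5L$. They equal the windows of $\theta$ at time $t_b$, with an offset in $[-\ell,\ell]^r$. Given both chains, this offset takes each value with probability at most $\ell^{-r}$. Summing (6) over the offsets, the probability that $b$ is clean and admissible but $A_b$ fails is at most $3^r\epsilon$.

Together with (11), this bounds the expected fraction of blocks that are inadmissible or fail $A_b$ by
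$$\frac1{100}+\frac C\ell+3^r\epsilon+o(1)\le\frac1{20}.$$
Hence, with probability at least $0.8$, some array in $\mathcal K$ has at least $M/2$ admissible blocks for which $A_b$ holds.

**A fixed array rarely passes.** Now fix an array in $\mathcal K$. For an admissible $b$, the relation $|\hat s^i_b-\hat s^j_b|\le\ell$ defines a partition $\mathcal P$ of the tapes. Associate with each class the time interval $(\min\hat s^i_b,\ \max\hat s^i_b+5L]$, where $i$ ranges over the class. These intervals are disjoint. The event $A_b$ depends only on $\zeta_b$ and on the chain of $\theta'$ within them.

If these pieces of the chain were independent, the windows would be those of $\theta'^{\mathcal P}$, at an offset in $[0,2\ell]^r$. The same sum over offsets would then bound the probability of $A_b$ by $3^r\epsilon$. By the Markov property, the joint law of $k$ disjoint pieces is at most $\pi_{\min}^{-k}$ times the product of their laws, where $\pi_{\min}$ is the smallest stationary probability.

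For each $i$, the times $\hat s^i_b$ of admissible blocks are at least $2L$ apart. So the intervals of one admissible block meet those of at most $D=D(r)$ others. Any $M/2$ admissible blocks therefore include at least $M/(2D+2)$ whose intervals are mutually disjoint. By (12), the probability that some array has $M/2$ admissible blocks satisfying $A_b$ is at most
$$(n+1)^re^{CM}\,2^M\big(3^r\pi_{\min}^{-r}\epsilon\big)^{M/(2D+2)} .$$
This tends to zero when $\epsilon$ is small, which is the desired contradiction. ∎

## Appendix B: Proof of Lemma 2

Enlarge the state to include the last $\max_i|u_i|$ letters of each tape, keeping only the values of positive probability. The result is a stationary Markov chain. It is mixing and hence primitive, and $\Phi^i_s$ is a function of its state. Constants in this appendix may depend on the words.

Let $\varphi^i_k$ be the indicator that $u_i$ ends at position $k$ of the $i$-th window, minus $\mu_i$. This is a function of the window when $k\ge|u_i|$. It equals $\Phi^i_s$ when that position is written at time $s$.

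### B.1 Two tapes

Let $m=\lfloor L^{3/4}\rfloor$. For $1\le q<\lfloor L/m\rfloor$, let $U^i_q$ be the sum of $\varphi^i_k$ over $v_iqm<k\le v_i(q+1)m$. Put $T=L^{-1}\sum_qU^1_qU^2_q$.

By (1), two bounds hold throughout $[0,2L]$ with probability tending to one. First, $|N^i_s-v_is|\le L^{0.55}$. Second, every sum of at most $L^{0.6}$ consecutive values of $\Phi^i_s$ has absolute value at most $L^{0.31}$. For every small offset, $U^i_q$ then differs from $\bar U^i_q=\sum_{qm<s\le(q+1)m}\Phi^i_s$ by at most $2L^{0.31}=o(\sqrt m)$.

Since $\mathbb E|\bar U^i_q|=O(\sqrt m)$, replacing $U$ by $\bar U$ changes $T$ by a quantity that tends to zero in probability. By geometric mixing, $L^{-1}\sum_q\bar U^1_q\bar U^2_q$ has mean $\Gamma_{12}+o(1)$ and variance $O(m/L)$. ∎

### B.2 Moments on a short segment

For three tapes we need a finer expansion. Put $D^i_s=N^i_s/v_i-s$. Under diffusive scaling, the partial sums of $\Phi$ and the process $D$ converge jointly to a Brownian motion $(V,B)$. Its covariances satisfy $\operatorname{cov}(V^i_1,V^j_1)=\Gamma_{ij}$ and $\operatorname{cov}(B^i_1,V^j_1)=\beta_{ij}$.

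**Lemma 3.** *Fix an integer $\Lambda$ and smooth functions $g_i$ with compact support in $(0,\Lambda)$. Start the chain in any state, and let*
$$U^i=\ell^{-1/2}\sum_{s=1}^{\Lambda\ell}g_i\Big(\frac{s+D^i_s}{\ell}\Big)\Phi^i_s .$$

*(a) All joint moments of such variables and of $\ell^{-1/2}D_{\Lambda\ell}$ converge to those of the integrals $\int g_i\,dV^i$ and of $B_\Lambda$.*

*(b) We have*
$$\sqrt\ell\ \mathbb E[U^1U^2U^3]\to\int\Big[\kappa g_1g_2g_3+\sum_{(i,j,k)}\Gamma_{ij}\beta_{ik}\,g_i'g_j\tilde g_k\Big]dx .$$

*Both limits are uniform over translates of the $g_i$ whose supports stay in a compact subset of $(0,\Lambda)$.*

*Proof.* We suppress the tape index where possible. The Poisson equation gives $\Phi_s=\xi_s+\psi(Z_{s-1})-\psi(Z_s)$, where $\psi$ is bounded and the $\xi_s$ are bounded martingale differences. Likewise, $D$ differs by $O(1)$ from a martingale with bounded increments. For adapted weights $G_s$ that vanish at both ends, summation by parts gives
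$$\sum_sG_s\Phi_s=\sum_sG_{s-1}\xi_s+\sum_s(G_s-G_{s-1})\big(\xi_s+\psi(Z_{s-1})\big).\tag{13}$$

Expand $g$ around $s/\ell$. In every $L^p$ we have $D_s=O(\sqrt\ell)$, so the third-order remainder contributes $O(1/\ell)$ to $U$. For $G_s=g''(s/\ell)D_s^2$, both sums on the right of (13) are $O(\ell^{3/2})$, by the Burkholder and triangle inequalities respectively. The second-order term therefore also contributes $O(1/\ell)$. Thus, in every $L^p$,
$$U=U_0+\ell^{-1/2}U_1+O(1/\ell),$$
where
$$U_0=\ell^{-1/2}\sum_sg(s/\ell)\Phi_s,\qquad U_1=\ell^{-1}\sum_sg'(s/\ell)D_s\Phi_s .$$
By (13), $U_0$ and $U_1$ are bounded in every $L^p$. Part (a) now follows from the invariance principle.

Apply (13) to $U_1$. The first sum converges in law, jointly with the other variables, to the Itô integral $\int g'B\,dV$. This follows by approximating the integrand by step processes and using the martingale isometry. By the law of large numbers, the second sum converges to a constant times $\int g'$, which is zero.

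Third moments of $\Phi$ decay exponentially in the diameter of their times, and the initial state is forgotten before the supports begin. Hence $\sqrt\ell\,\mathbb E[U^1_0U^2_0U^3_0]\to\kappa\int g_1g_2g_3$. Finally, the Itô product rule and isometry give
$$\mathbb E\Big[\int g_i'B^i\,dV^i\int g_j\,dV^j\int g_k\,dV^k\Big]=\Gamma_{ij}\beta_{ik}\int g_i'g_j\tilde g_k+\Gamma_{ik}\beta_{ij}\int g_i'g_k\tilde g_j .$$
Summing over $i$ proves part (b). The argument applies along any convergent sequence of translates, which gives the uniformity. ∎

### B.3 Three tapes

At any one resolution, the statistic below has a bounded signal-to-noise ratio. We average over many resolutions, whose noise terms turn out to be uncorrelated.

**The statistic.** We use positive integers $R\ge4$, $1/\eta$, $m$ and $\lambda\ge2R+2$. They are chosen large in this order, after which $\ell\to\infty$. For a function $g$, put
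$$U^i(g)=\ell^{-1/2}\sum_kg\Big(\frac k{v_i\ell}\Big)\varphi^i_k .$$
Let $1\le j\le m$, and let $y=(0,y_2,y_3)$ with $y_2,y_3\in\eta\mathbb Z\cap[-2^jR,2^jR]$. For $0\le q<M:=\lfloor\ell/3\lambda\rfloor$ and $t\in[0,1]$, define
$$Y^{j,y}_q=\frac{4^j}{\sqrt\lambda}\int_{(3q+1)\lambda}^{(3q+2)\lambda}\ \prod_{i=1}^3U^i\Big(w\big(2^j(\cdot-x)-y_i\big)\Big)\,dx,\qquad S^{j,y}(t)=\sqrt{\frac3M}\sum_{q<\lfloor tM\rfloor}Y^{j,y}_q .$$
These are functions of the windows.

For each $j$, divide $[0,1]$ into intervals $I$ of length $\eta4^{-j}$, and let $I'$ and $I''$ be the two halves of $I$. Writing $S(I)$ for the increment of $S$ over $I$, set
$$T=\frac{4\eta}m\sum_{j=1}^m\sum_I\sum_yS^{j,y}(I')\,S^{j,y}(I'').\tag{14}$$

**Diffusion limit.** Let $b^i_s=(D^i_s-e_i/v_i)/\ell$. A letter written on tape $i$ at time $s$ enters $U^i(g)$ with weight $g(s/\ell+b^i_s)$. To obtain uniformity over small offsets, it suffices to treat sequences of offsets along which $b_0$ converges. The process $(b_{\lfloor tL\rfloor})_{t\le1}$ then converges to a Brownian motion $B$ whose starting point lies in a fixed bounded set. For large $R$, the event $\mathcal G=\{\sup_{t\le1}\|B_t\|_\infty<R/4\}$ has probability at least $1-\epsilon/10$.

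As long as $\|b_s\|_\infty\le R/2$, the variable $Y_q$ involves only the times in the segment $(3q\lambda\ell,3(q+1)\lambda\ell]$. Modify $Y_q$ by restricting its sums to this segment, and by projecting the value of $b$ at the start of the segment onto the cube $[-R/2,R/2]^3$. The modification changes $T$ with limiting probability at most $\epsilon/10$.

Condition on the past at the start of the segment, and let $b$ be the projected value. Lemma 3, with $\Lambda=3\lambda$, gives the following facts, uniformly in $b$ and in the current state.

- The mean of $Y_q^{j,y}$ is $\sqrt{\lambda/\ell}\,\big(2^jA(2^jb-y)+o(1)\big)$.
- The fourth moments of $Y_q$ are bounded, and its covariance matrix converges to a bounded continuous function $\Sigma(b)$.
- The covariance of $Y_q$ with the increment of $\ell^{-1/2}D$ over the segment tends to zero. Indeed, by Wick's formula, every term in the limit contains the factor $\int w=0$.

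We now use the diffusion approximation theorem [22, Theorem 7.4.1]. It gives weak convergence when the jumps vanish, the predictable drifts and covariances converge to integrals of continuous coefficients, and the limiting martingale problem is well posed. We apply it to $S$ and to the martingale that lies within $O(1/\ell)$ of $b$. The limiting diffusion matrix is block diagonal and depends only on $B$, so the associated stochastic equation is solved explicitly and has a unique law.

It follows that $(b,S)$ converges to a limit which, on $\mathcal G$, has the form
$$S^{j,y}(t)=\int_0^t2^jA(2^jB_s-y)\,ds+G^{j,y}(t).\tag{15}$$
Given $B$, the process $G$ is centered and Gaussian, with independent increments and covariance $3\int_0^t\Sigma(B_s)\,ds$. The statistic (14) is a continuous function of finitely many increments, so it remains to evaluate it in this limit.

**A covariance bound.** Let $\Sigma_j(b)$ be the block of $\Sigma(b)$ at resolution $j$. We claim that for large $\lambda$,
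$$\|\Sigma_j(b)\|_{\rm op}\le C\eta^{-2}\quad\text{for all }j\le m\text{ and all }b,\tag{16}$$
where $C$ does not depend on $R$ or $m$.

In the Gaussian limit of Lemma 3, $Y^{j,y}$ is a triple Wiener integral plus three terms in the first chaos. The triple integral has kernel
$$k_y(x_1,x_2,x_3)=\frac{4^j}{\sqrt\lambda}\int_\lambda^{2\lambda}\prod_iw\big(2^j(x_i+b_i-x)-y_i\big)\,dx .$$
This kernel is bounded by $C2^j/\sqrt\lambda$, and its support has volume at most $C\lambda4^{-j}$. Thus $\|k_y\|_2\le C$. Each point lies in the supports of at most $C\eta^{-2}$ of these kernels. For any coefficients $a_y$, the triple integral with kernel $\sum_ya_yk_y$ therefore has variance at most
$$6\,\Gamma_{11}\Gamma_{22}\Gamma_{33}\Big\|\sum_ya_yk_y\Big\|_2^2\le C\eta^{-2}\sum_ya_y^2 .$$

In each first-chaos term, two of the factors are replaced by their covariance, which does not depend on $x$. Since $\int w=0$, integrating the remaining factor over $x$ leaves only contributions near the two endpoints. These terms have variance $O(1/\lambda)$ for fixed $R$, $\eta$ and $m$. Taking $\lambda$ large proves (16).

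**The signal.** Substitute (15) into (14). The products of two drift terms give the average over $j$, over the intervals $I$ at resolution $j$, and over $s\in I'$ and $t\in I''$, of
$$\eta^2\sum_yA(2^jB_s-y)A(2^jB_t-y).$$
On $\mathcal G$, the range of $y$ covers the supports of these functions. The sum is then a Riemann sum, equal to $\|A\|^2+O(\eta+2^j\|B_t-B_s\|)$. Since $|t-s|\le\eta4^{-j}$, the error has expected absolute value $O(\sqrt\eta)$, uniformly in $R$ and $m$.

**The noise.** Condition on $B$. At resolution $j$, the drift over a half interval is a vector indexed by $y$, with Euclidean norm $O(2^{-j})$. By (16) and the independence of increments, the products of a drift term and a Gaussian term at this resolution have total variance at most $C_\eta4^{-j}$. Their contribution to $T$ thus has $L^2$ norm at most $C_\eta/m$.

It remains to bound the terms $\sum_yG^{j,y}(I')G^{j,y}(I'')$. They are centered, and distinct pairs $(j,I)$ give uncorrelated terms. To see this, note that two of the intervals are either disjoint, or the smaller lies in one half of the larger. In the second case, the increment over the other half is centered and independent of the remaining factors.

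There are at most $CR^2\eta^{-2}4^j$ values of $y$. By (16), each term therefore has variance at most $C_{\eta,R}\,4^j\cdot16^{-j}$. There are $4^j/\eta$ intervals at resolution $j$, so each resolution contributes variance at most $C_{\eta,R}$. The contribution of these terms to $T$ has variance at most $C_{\eta,R}/m$.

Choose $R$, $\eta$, $m$ and $\lambda$ in turn, so that the bounds above hold for all of the finitely many sources. We then have $|T-\|A\|^2|\le\epsilon$ with probability at least $1-\epsilon$, for all large $\ell$ and all small offsets. ∎
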